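\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{The Asymptotically Optimal Budget of Adaptive Universal Clustering by Workers with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an employer who sorts $\ell$ objects into a known, fixed number of classes by adaptively hiring, questioning, and dismissing crowd workers. Responses come from a finite alphabet and depend on the objects only through their classes. Beyond this, workers may have any form of memory, and an adversary may pick each new worker from an unknown closed convex set. We determine the optimal expected budget as $\ell\to\infty$ and $\epsilon\to0$, with classes of linear size. It is $(\Gamma+o(1))\,\ell\log(\ell/\epsilon)$ for exact clustering with error probability $\epsilon$, and $(\Gamma+o(1))\,\ell\log(1/\epsilon)$ when a fraction $\epsilon$ of the objects may be misplaced. The coefficient $\Gamma\in[0,\infty]$ is given by a linear program over the ways of employing one worker. The lower bound holds for schemes that know the set of workers. The upper bound is attained by a single scheme that knows nothing about that set, and whose error guarantee holds against every crowd. Universality is therefore free on this scale. We evaluate $\Gamma$ in several models and obtain the wage at which long-term workers break even with temporary ones.
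\end{abstract}

\section{Introduction}
\label{sec:intro}

An employer who sends a new task to a crowd seldom knows how the crowd will behave. Workers differ in skill, and each answer is colored by what the worker has already seen and said. Workers also learn, tire, and sometimes cheat, and the available population changes over time.

Raman and Varshney \cite{RV} introduced \emph{universal clustering} for this situation. The aim is to group objects by class without knowing the channel from classes to responses. They designed decoders for temporary workers without memory and for long-term workers with a Markov memory, and found that the number of responses per object grows as $\log\ell$ in both models. One of their motives was an economic question: when is a long-term worker worth a higher wage?

Two obstacles stand between results of that kind and an answer. First, a comparison of wages turns on constant factors, so it requires the exact cost for the crowd at hand. Second, a decoder that is universal within one model of memory has no guarantee outside that model, and the employer does not know which model is right.

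This paper removes both obstacles for an employer who may adapt to the responses. We place no restriction on the form of the memory, and we do not require successive workers to be independent or identically distributed.

\subsection{Prior Work}

Much of the theory of crowdsourcing uses the memoryless model of Dawid and Skene \cite{DS}. For binary tasks, Karger, Oh, and Shah \cite{KOS} found the optimal budget up to a constant factor. Khetan and Oh \cite{KO} studied the gain from adaptivity when tasks vary in difficulty, and Gao, Lu, and Zhou \cite{GLZ} found the exact error exponent for a given set of workers. Steinhardt, Valiant, and Charikar \cite{SVC} showed how to tolerate an adversarial majority with the help of a few trusted evaluations. Clustering over an unknown channel goes back to Misra and Weissman \cite{MW}, and \cite{RV} brought worker memory into that problem.

The results closest in form to ours concern adaptive sampling. Ariu et al.\ \cite{AOPY} gave instance-specific lower bounds for clustering from binary feedback. For a fixed set of objects and vanishing error, optimal or nearly optimal schemes are known for bandit feedback \cite{YZT} and for noisy same-cluster queries \cite{TKVT}, a model also studied in \cite{MS}. Hintze et al.\ \cite{HKSZ} found the coefficient of $\ell\log\ell$ in noisy group testing with a linear number of defectives. Each of these works fixes a parametric observation model with independent noise.

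We borrow several ideas. The linear program and the change of measure in the converse follow the theory of sequential experiments \cite{Chernoff,GL,GK}. Guessing first and confirming afterwards is the pattern of Yamamoto and Itoh \cite{YI}. That the worst member of a convex set governs performance is familiar from arbitrarily varying channels \cite{BBT} and adversarial hypothesis testing \cite{BHLP}. Lomnitz and Feder \cite{LF} used online learning to communicate over unknown varying channels. Our learning step combines Blackwell's approachability argument \cite{Blackwell} with regret minimization in blocks, as in \cite{MPS}. Tests that bet on a known randomization appear in \cite{SMR,GHL}, and our scores come from the variational formula for divergence in \cite{NWJ}.

\subsection{Main Contributions}

Our main result, Theorem~\ref{thm:main}, is a coding theorem. Suppose that the number of classes is fixed and known, that every class has linear size, and that workers respond to objects only through their classes. Then the least expected budget for exact clustering with error probability $\epsilon\to0$ is $(\Gamma+o(1))\,\ell\log(\ell/\epsilon)$, where $\Gamma$ is given in Definition~\ref{def:gamma}. One adaptive scheme attains this budget for every closed convex set of workers with $\Gamma<\infty$, even if an adversary chooses each worker after watching all earlier sessions. No crowd in the model can make this scheme stop with a wrong answer with probability above $\epsilon$, although an uninformative crowd can keep it from stopping.

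The difficulty lies in certifying the answer at the optimal cost. When a worker has memory, an efficient session tests all of its objects at once, and each object serves as context for the others. None of their classes is known for certain, and the law of the worker is unknown and may never recur. We address this with \emph{decoys}. On rare occasions the scheme deliberately puts an object of the wrong class in one position of a session. A misclassified object is indistinguishable from a decoy, so the decoys calibrate an exactly valid test without any model of the worker. Each decoy serves almost all objects of a class at once, so their cost is negligible.

We then evaluate $\Gamma$. For two classes and honest workers who err independently, the cost of temporary labor is set by the average accuracy, and enough saboteurs make it infinite. The cost of long-term labor is set by the best accuracy in the population, whatever the fraction of saboteurs below one. We also evaluate $\Gamma$ for the inertial worker of \cite{RV}.

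The budget guarantee is asymptotic for each fixed set of workers, and we claim no rate of convergence. When $\Gamma=0$, it says only that the budget is $o(\ell\log(\ell/\epsilon))$.

\section{Model}
\label{sec:model}

\subsection{System}

Let $\cT=[\tau]$ be the set of classes, with $\tau\ge2$. The objects $1,\dots,\ell$ have an unknown labeling $t\in\cT^\ell$. Its \emph{frequency vector} lists the fraction of objects in each class. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence.

The employment of one worker is a \emph{session}. At step $j$ the employer shows an object that this worker has not seen, gives an instruction $x_j\in\cX$, and receives a response $y_j\in\cY$. Both alphabets are finite. An instruction may represent a question or feedback on an earlier answer, and $|\cX|=1$ gives plain labeling. A session of $k\ge1$ steps has \emph{transcript} $z=(x_1,y_1,\dots,x_k,y_k)$ and costs a wage $c(z)\in[1,\infty)$. The function $c$ is arbitrary. The choice $c(z)=k$ counts responses, as in \cite{RV}.

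A \emph{scheme} is a randomized rule that uses everything observed so far to decide whom to question, what to show, when to hire or dismiss, and when to stop. It may keep several sessions open. When it stops, it outputs a labeling $\hat t\in\cT^\ell$. Throughout, $\tau$, $\cX$, $\cY$, and $c$ are fixed and known.

\subsection{Workers}

\begin{defn}[Worker]
A \emph{worker} is a causal kernel
\begin{equation}
W(z|u)=\prod_{j=1}^{k}W(y_j\,|\,u^j,x^j,y^{j-1}),\qquad k\ge1,
\label{eq:worker}
\end{equation}
where $u\in\cT^k$ lists the classes of the objects shown.
\end{defn}

Equivalently, $W$ is a nonnegative function that equals $1$ on the empty transcript and satisfies $\sum_yW(z,x,y|u,a)=W(z|u)$ for all $a$ and $x$. The set of all workers is therefore convex, and compact under pointwise convergence. In particular, a person drawn at random from a heterogeneous pool is itself a worker.

\begin{defn}[Market and Crowd]
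A \emph{market} is a nonempty closed convex set $\cW$ of workers. A \emph{$\cW$-crowd} supplies a worker $W_s\in\cW$ at the $s$th hire. The choice is hidden from the employer. It may depend on $t$, on the scheme, and on everything that has happened, but not on coins that the employer has yet to toss.
\end{defn}

Independent hires from a fixed pool correspond to $\cW=\{W\}$. This case already contains the temporary, Markov, and unified worker models of \cite{RV}.

\subsection{Universal Clustering Performance}

Let $\err(\hat t,t)=\min_\phi|\{i:\hat t_i\ne\phi(t_i)\}|$, where $\phi$ ranges over permutations of $\cT$. This is the number of \emph{misplaced} objects, and it vanishes exactly when the clustering is correct. A run that never stops has $\err=0$ and infinite cost.

\begin{defn}[Reliability]
A scheme is \emph{$\epsilon$-exact} for $\cW$ if $\Pr[\err>0]\le\epsilon$ for every labeling and every $\cW$-crowd. It is \emph{$\epsilon$-accurate} for $\cW$ if $\E[\err]\le\epsilon\ell$ for every labeling and every $\cW$-crowd.
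\end{defn}

An $(\epsilon/\ell)$-accurate scheme is $\epsilon$-exact.

\begin{defn}[Budget]
The \emph{budget} of a scheme at $(\cW,p)$ is the supremum of its expected total wage over all $\cW$-crowds and all labelings with frequency vector $p$. We write $N^*_{\rm ex}(\ell,\epsilon)$ and $N^*_{\rm acc}(\ell,\epsilon)$ for the infimum of the budget over schemes that are $\epsilon$-exact, respectively $\epsilon$-accurate, for $\cW$.
\end{defn}

The schemes in these infima may be designed for the given $\cW$ and $p$. A \emph{universal} scheme knows neither.

\section{Workers with Arbitrary Memory}
\label{sec:main}

We first define the quantity that governs the budget and state the main theorem. We then build the universal scheme, analyze it, and prove the matching lower bound.

\subsection{Task Difficulty for a Market}

Imagine an employer who could ask for an object of any class. A \emph{plan} $\sigma$ is a deterministic rule for one such session, with a bounded number of steps. Given the responses so far, it either ends the session or names the next class and instruction. For a final transcript $z$ of $\sigma$, let $u(z)$ be the sequence of classes named. The transcript has law
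\[
P_\sigma(z)=W(z|u(z)).
\]
For $a\ne b$, let $P_\sigma^{ajb}$ be its law when a request for class $a$ at step $j$ is secretly served with class $b$. That is, $P_\sigma^{ajb}(z)=W(z|u')$, where $u'$ is $u(z)$ with its $j$th entry changed to $b$ if that entry exists and equals $a$. Put
\[
D_{ab}(\sigma,W)=\sum_{j\ge1}D\big(P_\sigma\,\|\,P_\sigma^{ajb}\big),\qquad c(\sigma,W)=\sum_zP_\sigma(z)c(z).
\]
Thus $D_{ab}$ is the total evidence from one session that its objects of class $a$ do not belong to class $b$.

\begin{defn}[Task Difficulty]
\label{def:gamma}
For a probability vector $p$ with positive entries,
\begin{equation}
\Gamma(W,p)=\inf\Big\{\sum_\sigma\lambda_\sigma c(\sigma,W):\ \sum_\sigma\lambda_\sigma D_{ab}(\sigma,W)\ge p_a\ \text{ for all }a\ne b\Big\}.
\label{eq:gamma}
\end{equation}
The weights $\lambda_\sigma\ge0$ have finite support, $0\cdot\infty=0$, and $\inf\emptyset=\infty$. For a market, $\Gamma(\cW,p)=\sup_{W\in\cW}\Gamma(W,p)$.
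\end{defn}

\begin{theorem}
\label{thm:main}
There is a universal scheme $\Phi_{\ell,\epsilon}$, defined for all large $\ell$ and small $\epsilon$, that is $\epsilon$-accurate for the market of all workers and has the following property. Fix any market $\cW$ and any $p$ with positive entries, and write $\Gamma=\Gamma(\cW,p)$. Let $\ell\to\infty$ and $\epsilon\to0$ at any relative speed, with frequency vectors tending to $p$. If $\Gamma<\infty$, then
\begin{enumerate}
\item $N^*_{\rm acc}(\ell,\epsilon)$ and the budget of $\Phi_{\ell,\epsilon}$ both equal $(\Gamma+o(1))\,\ell\log(1/\epsilon)$;
\item $N^*_{\rm ex}(\ell,\epsilon)$ and the budget of $\Phi_{\ell,\epsilon/\ell}$ both equal $(\Gamma+o(1))\,\ell\log(\ell/\epsilon)$.
\end{enumerate}
If $\Gamma=\infty$, then $N^*_{\rm acc}$ and $N^*_{\rm ex}$ are eventually infinite.
\end{theorem}

The scheme uses a finite version of \eqref{eq:gamma} that is affine in $W$. An \emph{action of order $K$} is a pair $\alpha=(\sigma,f)$. Here $\sigma$ is a plan with at most $K$ steps, and $f$ assigns a \emph{score} $f_{ajb}(z)\in\{m/m':m,m'\in[K]\}$ to each $a\ne b$, $j\in[K]$, and final transcript $z$. The set $\cA_K$ of these actions is finite, and it embeds in $\cA_{K+1}$ by setting the new scores to $1$. Define
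\begin{equation}
g_{ab}(\alpha,W)=\sum_{j=1}^K\Big(\E_{P_\sigma}[\log f_{ajb}]-\E_{P_\sigma^{ajb}}[f_{ajb}-1]\Big).
\label{eq:gain}
\end{equation}
For a distribution $\nu$ on $\cA_K$, let $g_{ab}(\nu,W)$ and $c(\nu,W)$ denote averages over $\nu$. Both are affine and continuous in $W$.

We say that $W$ \emph{distinguishes $a$ and $b$ at order $K$} if $|W(z|u)-W(z|u')|>1/K$ for some $z$ and some $u,u'$ of length at most $K$ that differ in just one position, where they equal $a$ and $b$.

\begin{defn}[Regularity]
Let $0<\gamma\le K$. The pair $(\cW,p)$ is \emph{$(K,\gamma)$-regular} if $\min_ap_a\ge1/K$ and every $W\in\cW$ satisfies the following.
\begin{enumerate}
\item $W$ distinguishes every two classes at order $K$.
\item Some distribution $\nu$ on $\cA_K$ has $g_{ab}(\nu,W)\ge p_a\,c(\nu,W)/\gamma$ for all $a\ne b$.
\end{enumerate}
\end{defn}

\begin{lemma}
\label{lem:finite}
If $\gamma>\Gamma(\cW,p)$, there are $K_0$ and a neighborhood of $p$ such that $(\cW,p')$ is $(K,\gamma)$-regular for all $K\ge K_0$ and all $p'$ in the neighborhood. Moreover, $\Gamma(\cW,p)<\infty$ if and only if every $W\in\cW$ distinguishes every two classes at some order.
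\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:finite}.
\end{IEEEproof}

\subsection{Comparing Two Objects}

Fix an integer $K\ge5$, which will eventually grow slowly. Let $c_K$ be the largest wage of a session with at most $K$ steps, and set
\[
\delta=\frac1K,\qquad \eta=\frac{\delta}{c_K},\qquad \xi=\frac{\delta}{30Kc_K}.
\]
Constants in $O(\cdot)$, and thresholds implied by the word ``large,'' depend only on $K$ and the fixed data $\tau,\cX,\cY,c$. Our scheme runs one session at a time and tosses the coins for a session after its worker has been supplied.

The scheme draws a \emph{panel} of $M$ distinct objects uniformly at random. The panel is \emph{full} if it contains at least $K$ objects of each class. By Chebyshev's inequality we can choose $M=M(K)$ so that it is full with probability at least $1-\xi$ whenever all class frequencies are at least $1/K$.

A \emph{frame} for two objects $i,i'$ consists of a list of $k\le K$ instructions, a marked position in $[k]$, and distinct panel objects other than $i,i'$ for the remaining positions. An \emph{outcome} is a frame together with $k$ responses. There are at most $\Omega=K^2(M|\cX||\cY|)^K$ outcomes. Put $\zeta=1/(4K\Omega)$.

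A \emph{comparison of $i$ and $i'$ at level $L\ge1$} runs $n=\lceil8\zeta^{-2}(L+\log2\Omega)\rceil$ sessions. Each session uses a uniformly random frame and a fair random sign. The marked position holds $i$ if the sign is $+1$, and $i'$ otherwise. Let $S_o$ be the sum of the signs over the sessions with outcome $o$. The objects are declared \emph{separated} if $\max_o|S_o|\ge n\zeta$. The comparison costs at most $AL$, for a constant $A=A(K)$.

\begin{lemma}
\label{lem:compare}
If $t_i=t_{i'}$, then under any crowd the objects are separated with probability at most $e^{-L}$. If $t_i\ne t_{i'}$, the panel is full, and $(\cW,p)$ is $(K,\gamma)$-regular, then under any $\cW$-crowd they are separated with probability at least $1-e^{-L}$.
\end{lemma}
\begin{IEEEproof}
Let $\Omega'\le\Omega$ be the number of frames and $\bar W=n^{-1}\sum_sW_s$. For an outcome $o$ with transcript $z$, let $u$ and $u'$ be the class sequences under the two signs. The conditional means of the increments of $S_o$ add up to
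\[
\mu_o=\frac{n}{2\Omega'}\big(\bar W(z|u)-\bar W(z|u')\big).
\]
By Azuma's inequality, $|S_o-\mu_o|<n\zeta$ for every $o$, except with probability $2\Omega e^{-n\zeta^2/8}\le e^{-L}$. If $t_i=t_{i'}$, every $\mu_o$ is zero. In the second case $\bar W\in\cW$ by convexity, so $\bar W$ distinguishes $t_i$ and $t_{i'}$ at order $K$. A full panel supplies the required context, and hence $|\mu_o|\ge2n\zeta$ for some $o$.
\end{IEEEproof}

Comparisons give the right order of growth but a poor constant. We use them to make a cheap first guess and to repair a few objects at the end.

\subsection{Auditing with Decoys}

Suppose we have \emph{representatives} $r_1,\dots,r_\tau$ and have guessed a partition of the other objects into groups $G_1,\dots,G_\tau$, of sizes $n_a\ge\ell/(2K)$. An \emph{audit session} with action $(\sigma,f)\in\cA_K$ proceeds as follows.
\begin{enumerate}
\item Independently for each $a$, fill the slots $(a,1),\dots,(a,K)$ with distinct, uniformly random members of $G_a$.
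\item With probability $\eta$, plant a \emph{decoy}. To do so, choose one of the $J=K\tau(\tau-1)$ triples $(a,j,b)$ with $a\ne b$ uniformly, and replace the occupant of slot $(a,j)$ by $r_b$.
\item Run $\sigma$. When it names class $a$ at step $j$, show the occupant of slot $(a,j)$.
\end{enumerate}
Let $z$ be the transcript. Each $i\in G_a$ and $b\ne a$ receive the \emph{multiplier}
\begin{equation}
m_{ib}=\begin{cases}
f_{ajb}(z), & \text{if there is no decoy and $i$ occupies slot $(a,j)$},\\
1-\omega_a\big(f_{ajb}(z)-1\big), & \text{if the decoy is $(a,j,b)$ and $i$ occupies no slot},\\
1, & \text{otherwise},
\end{cases}
\label{eq:mult}
\end{equation}
where
\[
\omega_a=\frac{(1-\eta)J}{\eta\,(n_a-K+1)}=O(1/\ell).
\]
We take $\ell$ large enough that $n_a\ge K$ and $K\omega_a\le1/2$, so all multipliers are positive. The next lemma is the source of the error guarantee. It needs no assumption on the worker or on the correctness of the guess.

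\begin{lemma}
\label{lem:fair}
Let $i\in G_a$ and $b\ne a$, and suppose $t_i=t_{r_b}$. Given the past, the worker, and the action, $\E[m_{ib}]=1$.
\end{lemma}
\begin{IEEEproof}
Let $\cE_j$ and $\cE'_j$ be the events in the first and second lines of \eqref{eq:mult}. Then
\[
\Pr[\cE_j]=\frac{1-\eta}{n_a}=\omega_a\cdot\frac\eta J\cdot\frac{n_a-K+1}{n_a}=\omega_a\Pr[\cE_j'].
\]
Given either event, the other $K-1$ slots of group $a$ hold a uniform ordered sample from $G_a\setminus\{i\}$, and the slots of the other groups have their unconditional law. Slot $(a,j)$ holds $i$ in one case and $r_b$ in the other, and these objects have the same class. So $z$ has the same law given $\cE_j$ as given $\cE_j'$. Therefore
\[
\E[m_{ib}-1]=\sum_j\big(\Pr[\cE_j]-\omega_a\Pr[\cE'_j]\big)\,\E[f_{ajb}(z)-1\,|\,\cE_j]=0.
\]
\end{IEEEproof}

A large product of multipliers is thus valid evidence that $i$ and $r_b$ belong to different classes. To see how quickly this evidence grows, define the observable vector $v=(v_{ab})_{a\ne b}$ of a session by
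\[
v_{ab}=\frac{\ell}{n_a}\sum_{i\in G_a}\log m_{ib}.
\]
Let $p$ be the frequency vector of $t$. Call the guess \emph{$\rho$-good} if $t_{r_a}=a$ for all $a$ and at most $\rho\ell$ objects lie in the wrong group.

\begin{lemma}
\label{lem:drift}
In every audit session, $|v_{ab}|=O(1)$. Suppose that $\min_ap_a\ge1/K$ and the guess is $\rho$-good. Given the past, the worker $W$, and the action $\alpha=(\sigma,f)$,
\begin{align}
\E[v_{ab}]&=(1-\eta)\,g_{ab}(\alpha,W)/p_a+O(\rho+1/\ell),\label{eq:meanv}\\
\E[c(z)]&\le(1+\delta)\,c(\sigma,W)+O(\rho).\label{eq:meanc}
\end{align}
Further, if $i\in G_a$ has class $a$, then $X_{ib}=\log m_{ib}-v_{ab}/\ell$ satisfies
\begin{equation}
|\E[X_{ib}]|=O(\rho/\ell),\qquad \E[X_{ib}^2]=O(1/\ell).
\label{eq:X}
\end{equation}
The implied constants do not depend on $\rho$.
\end{lemma}
\begin{IEEEproof}
Without a decoy, $\sum_{i\in G_a}\log m_{ib}=\sum_j\log f_{ajb}(z)$. With the decoy $(a,j,b)$, exactly $n_a-K+1$ members of $G_a$ occupy no slot, and the sum is
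\[
(n_a-K+1)\log\big(1-\omega_a(f_{ajb}(z)-1)\big)=-\frac{(1-\eta)J}{\eta}\big(f_{ajb}(z)-1\big)+O(1/\ell).
\]
With any other decoy the sum is zero. Hence $|v_{ab}|=O(1)$.

Except with probability $O(\rho)$, every object drawn into a slot is in its correct group. In that case $z$ has law $P_\sigma$ without a decoy and law $P_\sigma^{ajb}$ with the decoy $(a,j,b)$. The sum therefore has mean $(1-\eta)g_{ab}(\alpha,W)+O(\rho+1/\ell)$. Since $|n_a/\ell-p_a|\le\rho+1/\ell$, we obtain \eqref{eq:meanv}. Decoy sessions contribute at most $\eta c_K=\delta\le\delta c(\sigma,W)$ to the mean wage, which gives \eqref{eq:meanc}.

A member $i'$ of $G_a$ occupies a slot with probability $O(1/\ell)$, and otherwise $|\log m_{i'b}|=O(1/\ell)$. So the first absolute moment and the second moment of $\log m_{i'b}$ are $O(1/\ell)$. The members of $G_a$ that have class $a$ are interchangeable, so their means are equal. They form a fraction $1-O(\rho)$ of $G_a$, and $v_{ab}/\ell$ is the average of $\log m_{i'b}$ over $G_a$. This proves \eqref{eq:X}.
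\end{IEEEproof}

\subsection{Learning How to Audit}

The employer must find good actions while the workers change. It must also serve all pairs $(a,b)$ at once, without knowing what price of evidence is attainable. Algorithm~\ref{alg:audit} works in $B$ blocks. It keeps a trial price $\pi$ and a vector $q$ of shortfalls in evidence at that price. Within a block, it chooses actions with the bandit rule Exp3.P \cite{ACFS}, whose guarantee is recalled in Appendix~\ref{app:audit}. We write $\one$ for the all-ones vector.

\begin{algorithm}[t]
\caption{Audit at level $L$}
\label{alg:audit}
\begin{algorithmic}
\STATE $h\leftarrow\lceil4K\ell L/B\rceil$, \ $\pi\leftarrow\delta$, \ $\Psi\leftarrow0$
\FOR{each of $B$ blocks}
\STATE $q\leftarrow\max(-\Psi,0)$, coordinatewise
\STATE Run $h$ audit sessions. Choose their actions by a fresh copy of Exp3.P on $\cA_K$, with reward $\langle q,\,v-(c(z)/\pi)\one\rangle/\|q\|_1$. If $q=0$, use any action.
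\STATE $\psi\leftarrow$ average of $v-(c(z)/\pi)\one$ over the block, \ $\Psi\leftarrow\Psi+\psi$
\STATE If $\langle q,\psi\rangle<0$, the block \emph{fails}, and $\pi\leftarrow\min(\pi+\delta,2K)$
\STATE If the sum of $v_{ab}$ over all sessions so far is at least $(1+\delta)\ell L$ for all $a\ne b$, the \emph{target is met}; end the audit
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\ell\ge B$ and $L\ge1$, the audit has at most $5K\ell L$ sessions under any crowd.

\begin{lemma}
\label{lem:audit}
There are $B$ and $\rho_0>0$, depending only on $K$, such that the following holds for large $\ell$ and all $L\ge1$. Let $(\cW,p)$ be $(K,\gamma)$-regular and the guess $\rho_0$-good. Under any $\cW$-crowd, with probability at least $1-\xi$, the audit meets its target at a cost of at most $[(1+9\delta)\gamma+3\delta]\,\ell L$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:audit}.
\end{IEEEproof}

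\subsection{Clustering Algorithm}

Set $\kappa=\delta/(2\tau A)$. Choose $\rho>0$ no larger than $\min\{\rho_0,\kappa/2,\delta/4\}$, and so small that the first bound in \eqref{eq:X} is at most $\delta/(10K\ell)$. Put $L_1=\log(\tau/(\rho\xi))$. These constants depend only on $K$. Algorithm~\ref{alg:attempt} describes one attempt at clustering, which either outputs a labeling or aborts.

\begin{algorithm}[t]
\caption{Attempt at level $L$}
\label{alg:attempt}
\begin{algorithmic}[1]
\STATE \emph{Representatives.} Draw a panel and compare all its pairs at level $L+2\log M$. Choose $\tau$ pairwise separated objects $r_1,\dots,r_\tau$, and give $r_a$ the label $a$. Abort if there are no such objects.
\STATE \emph{Guess.} Compare every other object with each $r_a$ at level $L_1$. Put it in $G_a$ for the first $a$ such that it is not separated from $r_a$, or in $G_1$ if there is none. Abort if some $n_a<\ell/(2K)$.
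\STATE \emph{Audit.} Run Algorithm~\ref{alg:audit}. An object $i\in G_a$ is \emph{cleared}, and gets label $a$, if for every $b\ne a$ the product of its multipliers $m_{ib}$ is at least $e^L$. Abort if more than $\kappa\ell$ members of the groups are not cleared.
\STATE \emph{Repair.} Compare each remaining object with each $r_a$ at level $2L$. If it is separated from all representatives but one, give it the label of that one. Otherwise it is \emph{unresolved} and gets label $1$. Abort if more than $\ell e^{-L}$ objects are unresolved. Otherwise output the labels.
\end{algorithmic}
\end{algorithm}

\subsection{Reliability and Cost of Universal Clustering}

\begin{theorem}
\label{thm:attempt}
There is $L_0(K)$ such that the following holds whenever $\ell,L\ge L_0(K)$.
\begin{enumerate}
\item For every labeling and every crowd, an attempt satisfies $\E[\err]\le4\ell e^{-L}$, where $\err=0$ if it aborts.
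\item If the labeling has frequency vector $p$ and $(\cW,p)$ is $(K,\gamma)$-regular, then under every $\cW$-crowd the attempt aborts with probability at most $\delta$, and its expected cost is at most $[(1+9\delta)\gamma+6\delta]\,\ell L$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with the first claim. By Lemma~\ref{lem:compare}, the probability that Step 1 separates two objects of the same class is at most $e^{-L}$. This event contributes at most $\ell e^{-L}$ to $\E[\err]$. Outside it, the representatives cover all $\tau$ classes, so each object $i$ has a unique $b$ with $t_i=t_{r_b}$.

Object $i$ can receive a label other than $b$ in three ways. It may be cleared in a group $G_a$ with $a\ne b$. By Lemma~\ref{lem:fair}, the product of its multipliers $m_{ib}$ is then a nonnegative martingale of mean one, stopped at a bounded time, so this has probability at most $e^{-L}$. It may be separated from $r_b$ in Step 4, which has probability at most $e^{-2L}$. Finally it may be unresolved, which happens to at most $\ell e^{-L}$ objects in any output. Adding the four contributions proves the claim.

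For the second claim we list six events. For large $\ell$ and $L$, the probability that any given one is the first to fail is at most $\xi$.

(i) The panel is full.

(ii) All comparisons in Step 1 are correct. This fails with probability at most $e^{-L}$. Since $\cA_K$ is invariant under renaming the classes, we may now assume $t_{r_a}=a$.

(iii) The guess is $\rho$-good. Each object enters the wrong group with probability at most $\tau e^{-L_1}=\rho\xi$, so Markov's inequality applies. On this event $n_a\ge(p_a-\rho)\ell-1\ge\ell/(2K)$.

(iv) The audit meets its target within the cost given in Lemma~\ref{lem:audit}.

(v) At most $\kappa\ell/2$ correctly grouped objects are not cleared. Since the target is met, such an object $i$ can fail to be cleared only if $\sum_sX_{ib}<-\delta L$ for some $b$, where the sum is over audit sessions. There are at most $5K\ell L$ sessions. By \eqref{eq:X} and the choice of $\rho$, the conditional means add up to at least $-\delta L/2$, and the remaining martingale has variance $O(L)$. By Chebyshev's inequality the probability for object $i$ is $O(1/L)$. Markov's inequality then bounds the number of such objects.

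(vi) At most $\ell e^{-L}$ objects are unresolved. Their expected number is at most $\tau\ell e^{-2L}$ by Lemma~\ref{lem:compare}, so this fails with probability at most $\tau e^{-L}$.

When all six events hold, the attempt does not abort, because $\rho\le\kappa/2$. So it aborts with probability at most $6\xi\le\delta$.

Steps 1 and 2 cost $O(L+\ell)$, which is at most $\delta\ell L$ for large $\ell$ and $L$. Step 4 costs at most $2\tau A\kappa\ell L=\delta\ell L$. The audit never costs more than $5Kc_K\ell L$, so the exceptional events add at most $6\xi\cdot5Kc_K\ell L=\delta\ell L$ to its expected cost. Adding the bound of Lemma~\ref{lem:audit} completes the proof.
\end{IEEEproof}

We may take $L_0(K)$ to increase to infinity. Given $\ell$ and $\epsilon$, let $L=\log(1/\epsilon)$, and let $K\ge5$ be the largest integer with $L_0(K)\le\min(\ell,L)$. The scheme $\Phi_{\ell,\epsilon}$ makes attempts at levels $L+2,L+4,\dots$ until one produces an output.

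\begin{corollary}
\label{cor:upper}
The scheme $\Phi_{\ell,\epsilon}$ is $\epsilon$-accurate for the market of all workers. In the limit of Theorem~\ref{thm:main}, if $\Gamma<\infty$, its budget is at most $(\Gamma+o(1))\,\ell\log(1/\epsilon)$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:attempt} applies to each attempt conditionally on the earlier ones. Hence $\E[\err]\le\sum_{n\ge1}4\ell e^{-L-2n}\le\epsilon\ell$.

Fix $\gamma>\Gamma$. In the limit considered, $K\to\infty$, so $(K,\gamma)$-regularity eventually holds by Lemma~\ref{lem:finite}. The budget is then at most
\[
[(1+9\delta)\gamma+6\delta]\,\ell\sum_{n\ge1}\delta^{n-1}(L+2n)=(\gamma+o(1))\,\ell L.
\]
Let $\gamma$ decrease to $\Gamma$.
\end{IEEEproof}

\subsection{Lower Bound on the Budget}

\begin{theorem}
\label{thm:converse}
Let $p$ be a frequency vector in which every class has at least two objects. Put $p_*=\min_ap_a$, and suppose $\epsilon'=3\epsilon/p_*<1$. Whenever the brackets are positive,
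\begin{align*}
N^*_{\rm ex}(\ell,\epsilon)&\ge\Gamma(\cW,p)\,\ell\,\big[(1-\epsilon)\log(p_*\ell/\epsilon)-\log2\big],\\
N^*_{\rm acc}(\ell,\epsilon)&\ge\Gamma(\cW,p)\,\ell\,\big[(1-\epsilon')\log(1/\epsilon')-\log2\big].
\end{align*}
\end{theorem}
\begin{IEEEproof}
Fix $W\in\cW$, and let the crowd supply $W$ at every hire. Take a scheme with finite budget, and let $T$ be uniform among labelings with frequency vector $p$.

We first decompose the run into plans. Generate the responses of each worker from a private random seed. Fix $T$, the employer's coins, and all seeds except that of worker $s$. These determine whether worker $s$ is hired. They also make the classes and instructions it receives, and the end of its session, a deterministic function of its earlier responses. So a hired worker is employed according to a plan $\sigma_s$ that is independent of its own seed and has at most $\ell$ steps. Let $\lambda_\sigma$ be the expected number of workers with plan $\sigma$. The expected cost is $\sum_\sigma\lambda_\sigma c(\sigma,W)$.

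Fix $a\ne b$. Given $T$, choose distinct objects $I,I'$ uniformly from class $a$, and let $T'$ be $T$ with the class of $I$ changed to $b$. The scheme does not see $I$ or $I'$. Let $P$ be the joint law of $(T,I,I')$ and the completed run when the labeling is $T$. Let $Q$ be the corresponding measure when the labeling is $T'$. Its total mass is at most one, since the scheme need not stop under $T'$.

The log-likelihood ratio of $P$ to $Q$ has one term for each worker who saw $I$. Summing it over the $p_a\ell$ choices of $I$ gives
\[
\sum_s\sum_j\log\frac{P_{\sigma_s}(z_s)}{P_{\sigma_s}^{ajb}(z_s)},
\]
because no worker sees an object twice. The terms are bounded below almost surely, and the number of workers has finite mean. We may thus take expectations term by term. By the log-sum inequality, for any event $\cE$,
\begin{equation}
\frac1{p_a\ell}\sum_\sigma\lambda_\sigma D_{ab}(\sigma,W)=D(P\|Q)\ge P(\cE)\log\frac1{Q(\cE)}-\log2.
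\label{eq:change}
\end{equation}
Given $T'$, the object $I$ is uniform among the $p_b\ell+1$ objects of class $b$, and $I'$ is uniform among the $p_a\ell-1\ge p_a\ell/2$ objects of class $a$. Under $Q$, both are independent of the run given $T'$.

For an $\epsilon$-exact scheme, let $\cE$ be the event that the output induces the same partition as $T$. Then $P(\cE)\ge1-\epsilon$. Given $T'$, the choices of $I$ lead to distinct partitions, all different from that of $T'$. Hence $Q(\cE)\le\epsilon/(p_b\ell+1)$.

For an $\epsilon$-accurate scheme, let $\cE$ be the event that $I$ and $I'$ get the same label. Under $P$ its failure requires one of them to be misplaced, and under $Q$ its occurrence does. Hence $P(\cE)\ge1-2\epsilon/p_*$ and $Q(\cE)\le3\epsilon/p_*$.

In each case the right side of \eqref{eq:change} is at least the corresponding bracket $R$, for all $a\ne b$. So $\lambda/(\ell R)$ is feasible in \eqref{eq:gamma}, and the expected cost is at least $\ell R\,\Gamma(W,p)$. Take the supremum over $W\in\cW$.
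\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Scaling the weights in \eqref{eq:gamma} shows that $\Gamma(\cW,p')\ge\min_a(p'_a/p_a)\,\Gamma(\cW,p)$. Theorem~\ref{thm:converse} therefore gives both lower bounds, including the case $\Gamma=\infty$. Corollary~\ref{cor:upper}, applied with $\epsilon$ and with $\epsilon/\ell$, gives the upper bounds.
\end{IEEEproof}

\section{Temporary and Long-Term Workers}
\label{sec:examples}

We now evaluate $\Gamma$, taking $|\cX|=1$. A \emph{temporary} worker answers one object for a wage $w_0\ge1$; formally, its later responses are a fixed symbol. A \emph{long-term} worker is paid $F+wk$ for $k$ responses, with $F\ge0$ and $w\ge1$, and may be dismissed at any time. Write
\[
d(\theta)=D\big(\mathrm{Bern}(\theta)\,\|\,\mathrm{Bern}(1-\theta)\big)=(2\theta-1)\log\frac\theta{1-\theta}.
\]
Monotonicity of the binary divergence gives
\begin{equation}
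D\big(\mathrm{Bern}(\theta_1)\,\|\,\mathrm{Bern}(1-\theta_2)\big)\ge d(\theta)\qquad\text{if }\theta_1,\theta_2\ge\theta\ge\tfrac12.
\label{eq:mono}
\end{equation}

\subsection{Temporary Workers}

Suppose a temporary worker answers class $a$ with law $Q_a$. A plan matters only through the first class it names, so \eqref{eq:gamma} splits over classes:
\begin{equation}
\Gamma(W,p)=w_0\sum_a\frac{p_a}{\min_{b\ne a}D(Q_a\|Q_b)}.
\label{eq:temp}
\end{equation}

\subsection{The Value of Long-Term Employment}

Let $\tau=2$ and $\cY=\cT$. An honest worker of accuracy $\theta$ reports each class correctly with probability $\theta$, independently across objects. Accuracies follow a law $\mu$ on $[\frac12,1)$, with mean $\bar\theta$ and largest support point $\theta^*\in(\frac12,1)$. Let $W_\mu$ be the resulting mixture. For $\beta\in[0,1)$, consider the market
\[
\cW_\beta=\{(1-\beta)W_\mu+\beta V:\ V\text{ is any worker}\}.
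\]
Each hire is a saboteur with probability $\beta$. A saboteur sees the true classes and may behave honestly for as long as it likes.

\begin{corollary}
\label{cor:wage}
For every $p$ with positive entries, long-term workers from $\cW_\beta$ have
\[
\Gamma=\frac{w}{d(\theta^*)}.
\]
If the same workers are temporary, then $\Gamma=w_0/d((1-\beta)\bar\theta)$ when $(1-\beta)\bar\theta>\frac12$, and $\Gamma=\infty$ otherwise.
\end{corollary}
\begin{IEEEproof}
For temporary workers, the accuracy on each class can be any number between $(1-\beta)\bar\theta$ and $(1-\beta)\bar\theta+\beta$. The claim follows from \eqref{eq:mono} and \eqref{eq:temp}.

For the long-term lower bound, take $V=W_\mu$, and let $k$ be the length of the session. Joint convexity of divergence gives $D_{12}+D_{21}\le d(\theta^*)\E[k]\le d(\theta^*)\,c(\sigma,W_\mu)/w$ for every plan. Adding the two constraints in \eqref{eq:gamma} gives $\Gamma\ge w/d(\theta^*)$.

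For the upper bound, fix $V$ and $\frac12<\theta<\theta'<\theta^*$. Use the following mixture of plans. Draw the classes $U_1,\dots,U_n$ independently from $p$. Let $R_a(j)$ count the errors on class $a$ in the first $j$ steps. End the session at step $n$, or at the first step $j$ at which $R_a(j)>p_a(1-\theta)j+C$ for some $a$. By the strong law of large numbers, we can fix $C$ so that an honest worker of accuracy at least $\theta'$ never crosses these boundaries, with probability at least $\frac12$. Such workers have positive probability, so $\E[k]\to\infty$ as $n\to\infty$. Every worker satisfies $R_a(k)\le p_a(1-\theta)k+C+1$, and hence
\[
\theta_a:=1-\frac{\E[R_a(k)]}{p_a\E[k]}\ge\theta-o(1).
\]
The class $U_j$ is independent of the past. So under the substitution $(a,j,b)$, the event $\{k\ge j,U_j=a,y_j=y\}$ has probability $p_a/p_b$ times the unsubstituted probability of $\{k\ge j,U_j=b,y_j=y\}$. The probability of $\{k\ge j,U_j=a\}$ is unchanged. Data processing, followed by the log-sum inequality over $j$, shows that the mean of $D_{ab}$ over the mixture is at least
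\[
p_a\E[k]\,D\big(\mathrm{Bern}(\theta_a)\,\|\,\mathrm{Bern}(1-\theta_b)\big)\ge p_a\E[k]\,(d(\theta)-o(1)).
\]
The mean wage is $F+w\E[k]$. Let $n\to\infty$ and then $\theta\to\theta^*$.
\end{IEEEproof}

When temporary workers can do the job at all, long-term workers thus have the smaller coefficient exactly when
\[
\frac{w}{w_0}<\frac{d(\theta^*)}{d((1-\beta)\bar\theta)}.
\]
By Theorem~\ref{thm:main}, the employer attains these costs without knowing $\mu$ or $\beta$, and without any objects of known class.

\subsection{Workers with Markov Memory}

In the Markov model of \cite{RV}, a response depends on the class, the preceding response, and the last response to the same class. Changing one class then alters at most three factors in \eqref{eq:worker}. If the factors are bounded away from zero, $D_{ab}$ is at most a constant times the mean length of the session. So $\Gamma>0$ for these workers under long-term wages, and Theorem~\ref{thm:main} determines any finite budget up to a factor $1+o(1)$.

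The converse of \cite{RV} uses an \emph{inertial} worker, with two classes and binary responses. Its first response to each class is uniform. Afterwards it repeats its last response to that class with probability $\theta\in(\frac12,1)$. A single response carries no information, so such a worker is useless as a temporary hire.

\begin{corollary}
For a long-term inertial worker and every $p$ with positive entries,
\[
\frac{w}{2\,d(\theta)}\le\Gamma\le\frac{w}{(2-\theta)\,d(\theta)}.
\]
The upper bound is the exact value if $F\ge w/(2-2\theta)$.
\end{corollary}
\begin{IEEEproof}
Represent the memory by two bits $s_1,s_2$, initially independent and uniform. On class $a$, the worker answers $s_a$ with probability $\theta$ and the other bit otherwise, and stores its answer in $s_a$. Let $\Delta_j$ indicate that $s_1\ne s_2$ before step $j$. Under any plan, $\Delta_j$ flips with probability $1-\theta$ at each step.

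Suppose the bits are known before step $j$ and both classes occur after it. Replacing $a$ by $b$ at step $j$ changes the conditional law of at most three responses: the $j$th, the next one to class $a$, and the next one to class $b$. These contribute $d(\theta)$ each to the divergence when $s_a\ne s_b$, $y_j\ne s_a$, and $y_j\ne s_b$, respectively, with the bits read before step $j$. The conditional mean of the total is $2d(\theta)$ if $\Delta_j=1$ and $2(1-\theta)d(\theta)$ otherwise. Equivalently, it is
\begin{equation}
d(\theta)\,[\,2-\theta+\theta(2\Delta_j-1)\,].
\label{eq:inertial}
\end{equation}

For the upper bound, use a long fixed list with class frequencies tending to $p$, which begins and ends with one object of each class. At every other step $\E[\Delta_j]=\frac12$, so the step contributes $(2-\theta)d(\theta)$.

For the lower bounds, take any plan, of random length $k$. Reveal the initial bits and append one object of each class, which can only increase the divergences. Then $D_{12}+D_{21}$ is at most the expected sum of \eqref{eq:inertial} over $j\le k$. This is at most $2d(\theta)\E[k]$, which gives the first bound. Since $\Delta_{j+1}-\Delta_j$ has conditional mean $(1-\theta)(1-2\Delta_j)$,
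\[
\E\sum_{j\le k}(2\Delta_j-1)=\frac{\E[\Delta_1-\Delta_{k+1}]}{1-\theta}\le\frac1{2-2\theta}.
\]
If $F\ge w/(2-2\theta)$, it follows that $D_{12}+D_{21}\le(2-\theta)d(\theta)\,c(\sigma,W)/w$. Add the two constraints in \eqref{eq:gamma}.
\end{IEEEproof}

\section{Conclusion}

For a known number of classes, and workers who respond to objects only through their classes, the coefficient of $\ell\log(\ell/\epsilon)$ in the optimal adaptive budget is given by \eqref{eq:gamma}. The same coefficient applies to an employer who knows the market and to one who knows nothing about it and insists on an error guarantee against every crowd. This gives a common scale on which workers, platforms, and wage contracts can be compared.

Several questions remain. Our scheme lets the session length $K$ grow very slowly and searches a large set of actions, so it establishes the limit without being practical. The linear program has infinitely many variables, and we have solved it only in special cases. We have not determined the optimal budget of non-adaptive schemes, or the order of the budget when $\Gamma=0$. Finally, Lemma~\ref{lem:fair} uses the fact that objects of one class look alike to a worker, and objects of varying difficulty within a class would need a further idea.

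\appendices

\section{Proof of Lemma \ref{lem:finite}}
\label{app:finite}

For distributions $P,Q$ on a finite set, maximizing separately at each point gives
\[
D(P\|Q)=\sup_f\big(\E_P[\log f]-\E_Q[f-1]\big),
\]
where $f$ ranges over functions with positive rational values. This also holds when the divergence is infinite. Thus $D_{ab}(\sigma,W)$ is the supremum of $g_{ab}((\sigma,f),W)$ over scores of all orders. The scores for different pairs $(a,b)$ can be chosen separately.

It follows that $\Gamma(W,p)<\gamma'$ if and only if some distribution $\nu$ on some $\cA_K$ satisfies
\begin{equation}
g_{ab}(\nu,W)>p_a\,c(\nu,W)/\gamma'\qquad\text{for all }a\ne b.
\label{eq:strict}
\end{equation}
Indeed, given feasible weights of cost below $\gamma'$, we normalize them and choose nearly optimal scores. Conversely, given \eqref{eq:strict}, we multiply $\nu$ by a number slightly below $\gamma'/c(\nu,W)$ and use $g_{ab}\le D_{ab}$.

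Next, $\Gamma(W,p)<\infty$ exactly when each pair $a\ne b$ has a plan with $D_{ab}>0$. Such a plan has $P_\sigma\ne P_\sigma^{ajb}$ for some $j$, so $W$ distinguishes $a$ and $b$ at some order. Conversely, if $u,u',z$ show that $W$ distinguishes $a$ and $b$, then the plan with the fixed classes $u$ and the instructions of $z$ has $D_{ab}>0$.

Now choose $\gamma'$ with $\Gamma(\cW,p)<\gamma'<\gamma$. Let $\mathcal U_K$ be the set of workers that distinguish every two classes at order $K$ and satisfy \eqref{eq:strict} for some $\nu$ on $\cA_K$. These sets are open, increase with $K$, and cover $\cW$. By compactness, one of them contains $\cW$. For $p'$ near $p$ we have $p_a'/\gamma\le p_a/\gamma'$ and $p'_a\ge p_a/2$ for all $a$. This proves the first claim.

By \eqref{eq:strict}, the sets $\{W:\Gamma(W,p)<\gamma'\}$ are also open, and they increase with $\gamma'$. If $\Gamma(W,p)$ is finite throughout $\cW$, compactness shows that it is bounded there. This proves the second claim.

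\section{Proof of Lemma \ref{lem:audit}}
\label{app:audit}

We use the following result on adversarial bandits.

\begin{theorem}[{\cite{ACFS}, see \cite[Section 3.2]{BCB}}]
\label{thm:exp3}
Suppose that in each of $h$ rounds an adversary assigns rewards in $[0,1]$ to $N$ actions, knowing the past but not the player's current choice. The player observes only the reward of the chosen action. For any $\chi\in(0,1)$, the rule Exp3.P, tuned to $h$, $N$, and $\chi$, ensures with probability at least $1-\chi$ that the player's total reward falls short of that of the best action by at most an absolute constant times $\sqrt{hN\log(N/\chi)}$.
\end{theorem}

The rewards in Algorithm~\ref{alg:audit} are $O(1)$, by Lemma~\ref{lem:drift} and since $\pi\ge\delta$. We rescale them to $[0,1]$ and tune the rule with $\chi=\xi/(2B)$. The constant $B$ is chosen below.

Let $\gamma^*$ be the least multiple of $\delta$ that is at least $(1+5\delta)\gamma$. Then $\delta\le\gamma^*\le K+5\le2K$.

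\emph{Blocks at price $\gamma^*$ rarely fail.} For $W\in\cW$, let $\nu$ be the distribution given by regularity. Using $\eta\le\delta\le1/5$, we have $(1-\eta)(1+5\delta)\ge1+3\delta$. Hence, for all $a\ne b$,
\begin{equation}
\frac{(1-\eta)\,g_{ab}(\nu,W)}{p_a}-\frac{(1+\delta)\,c(\nu,W)}{\gamma^*}\ \ge\ \frac{2\delta\,c(\nu,W)}{\gamma^*}\ \ge\ \delta^2.
\label{eq:slack}
\end{equation}

Consider a block with $\pi=\gamma^*$ and $q\ne0$; a block with $q=0$ cannot fail. For the analysis, once $W_s$ is supplied, simulate the session independently under every action, and realize the simulation of the chosen action. This assigns a reward to every action, as Theorem~\ref{thm:exp3} requires.

The average $\bar W$ of the workers in the block belongs to $\cW$. Apply \eqref{eq:slack} to $\bar W$, and recall that $g_{ab}$ and $c$ are affine in the worker. By \eqref{eq:meanv} and \eqref{eq:meanc}, some action has conditional mean rewards that add up over the block to at least
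\[
h\big(\delta^2-O(\rho_0+1/\ell)\big)\ge h\delta^2/2,
\]
if $\rho_0$ is small and $\ell$ is large. This action may depend on the whole block, so we apply Azuma's inequality to all actions of $\cA_K$ at once. For large $h$, with probability at least $1-\xi/(2B)$, every action has total reward within $h\delta^2/8$ of the sum of its conditional means. With the same probability, the shortfall in Theorem~\ref{thm:exp3} is at most $h\delta^2/8$. On both events the realized reward is positive, and the block does not fail. Since $h\ge4K\ell/B$, it is large when $\ell$ is large.

By the union bound, with probability at least $1-\xi$ no block at price $\gamma^*$ fails. We work on this event. The price then never exceeds $\gamma^*$, and at most $2K^2$ blocks fail.

\emph{The shortfall stays small.} Let $C_0=O(1)$, independent of $B$, bound the Euclidean norm of $\psi$. If $q$ and $q'$ are the values of $\max(-\Psi,0)$ before and after a block, then $0\le q'\le\max(q-\psi,0)$. Therefore
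\[
\|q'\|^2\le\|q-\psi\|^2\le\|q\|^2-2\langle q,\psi\rangle+C_0^2.
\]
A block that does not fail increases $\|q\|^2$ by at most $C_0^2$, and any block increases $\|q\|$ by at most $C_0$. By induction, after $n$ blocks of which $n'$ fail, $\|q\|\le C_0(\sqrt n+n')$. Since $h\le5K\ell L/B$, we can choose $B$ depending only on $K$ so that
\[
hC_0(\sqrt B+2K^2)\le\delta\ell L\qquad\text{and}\qquad hc_K\le\delta\ell L.
\]
All prices are at most $\gamma^*$. So at the end of every block, for all $a\ne b$,
\begin{equation}
\sum_sv_{ab}\ \ge\ \frac1{\gamma^*}\sum_sc(z_s)-\delta\ell L,
\label{eq:rate}
\end{equation}
where the sums run over the audit sessions so far.

\emph{The cost.} If the target has not been met at the end of a block, \eqref{eq:rate} shows that the cost so far is below $(1+2\delta)\gamma^*\ell L<4K\ell L$. All $B$ blocks together would cost at least $Bh\ge4K\ell L$, since each wage is at least one. So the target is met. The last block adds at most $hc_K\le\delta\ell L$. Using $\gamma^*\le(1+5\delta)\gamma+\delta$ and $\delta\le1/5$, the total cost is at most
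\[
[(1+2\delta)\gamma^*+\delta]\,\ell L\le[(1+9\delta)\gamma+3\delta]\,\ell L.
\]

\end{document}
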